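# Diffusion Models Can Be Learned in Total Variation Without Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample complexity bounds that assume only an expressive score network apply to a copy of the data blurred at noise level $\gamma$, and they diverge as $\gamma\to0$. Block, Mroueh and Rakhlin obtained a polynomial dependence on $1/\gamma$. Gupta, Parulekar, Price and Xun made it polylogarithmic. We show that it can be removed.

Suppose that one time-conditioned ReLU network, with $P$ parameters of magnitude at most $\Theta$, denoises the data accurately at all levels above $\gamma$. Then $\widetilde O(P^2\log\Theta/\varepsilon^2)$ samples suffice to find a network that samples with total variation error $\widetilde O(\varepsilon)$, for every $\gamma\ge0$. At $\gamma=0$ the guarantee is for the data distribution itself, which may be singular. A second bound is nearly linear in $P$ and grows as $\log\log(1/\gamma)$.

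The proof rests on a rigidity property: two ReLU networks that are both accurate scores cannot build up a large disagreement out of tiny disagreements at many scales. Sharing weights across noise levels is necessary, since otherwise every learner needs $\Omega(\log(1/\gamma))$ samples.

## 1 Introduction

A diffusion model generates data by removing Gaussian noise. For a distribution $q$ on $\mathbb R^d$, let $q_\sigma$ be the law of $X+\sigma Z$, where $X\sim q$ and $Z\sim\mathcal N(0,I_d)$. Its score, in normalized form, is
$$F_q(y,\sigma):=\mathbb E[Z\mid X+\sigma Z=y]=-\sigma\nabla\log q_\sigma(y).$$
The forward process is $Y_\sigma=X+B_{\sigma^2}$ for a Brownian motion $B$, which is the usual Ornstein–Uhlenbeck process after rescaling. Read downward from a top level $\Sigma$, in the time $r=\Sigma^2-\sigma^2$, it solves
$$dY=-\sigma^{-1}F_q(Y,\sigma)\,dr+dW_r .\tag{1}$$
Training replaces $F_q$ by a network. The sampler is then stopped early, at a level $\gamma>0$. Its target is therefore $q_\gamma$, which is within $\gamma\sqrt d$ of $q$ in Wasserstein distance.

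Early stopping is what lets the theory cover data with no density, but precision has so far been paid for in samples. The bound of Block et al. [BMR20] is polynomial in $1/\gamma$. Gupta et al. [GPPX24] improved this exponentially, to $\widetilde O(d^2PD\,\varepsilon^{-5}\log\Theta\log^3\frac1\gamma)$ for networks of depth $D$.

Some dependence on $\gamma$ looks inevitable. The weights must be found to about $\log(1/\gamma)$ bits, and errors accumulate over $\log(1/\gamma)$ scales. Yet in classification, the sample complexity of a network is bounded in terms of its architecture alone, however fine the decision boundary. This suggests a question.

> Does a diffusion model of fixed size need more data to reach higher precision? Or does a fixed number of samples determine the distribution at all scales at once?

We study one network shared by all noise levels, as is usual in practice. The network predicts the clean point, so that bounded weights can represent a singular distribution.

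**Setting 1.1.** Let $f_\theta(y,\sigma)$ be a fully connected ReLU network from $\mathbb R^{d+1}$ to $\mathbb R^d$. It has depth $D$, hidden layers of width at least $d$, and $P$ parameters in $[-\Theta,\Theta]$, where $\Theta\ge2$. Fix $\Sigma>0$ and $0\le\gamma\le\Sigma/2$. Put
$$F_\theta(y,\sigma)=\frac{y-f_\theta(y,\sigma)}\sigma\quad(\sigma\le\Sigma),\qquad F_\theta(y,\sigma)=\frac y\sigma\quad(\sigma>\Sigma).$$
The sampler starts at $\mathcal N(0,\Sigma^2I_d)$, runs (1) with $F_\theta$, and outputs its state at level $\gamma$. For $\gamma=0$ it outputs the limit of the path, or $0$ if there is none. The *score error* is
$$\mathcal E_\gamma(q,\theta):=\int_\gamma^\infty \mathbb E_{Y\sim q_\sigma}\|F_\theta(Y,\sigma)-F_q(Y,\sigma)\|^2\,\frac{d\sigma}\sigma .$$

The range $\sigma\le\Sigma$ contributes the excess score matching loss, and the range $\sigma>\Sigma$ contributes the initialization error. The KL divergence from $q_\gamma$ to the sampler's output is at most $\mathcal E_\gamma(q,\theta)$.

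### 1.1 Our Results

Write $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $\mathsf{TV}\le H\le\sqrt{\mathsf{KL}}$. The symbols $C$ and $\lesssim$ stand for absolute constants. We make one assumption on the data distribution $p$.

**A.** There are $q$ and $\theta$ with $H(p,q)\le\varepsilon$ and $\mathcal E_\gamma(q,\theta)\le\varepsilon^2$.

With $q=p$, this says that the network is expressive enough. Allowing $q\ne p$ also accommodates an $\varepsilon^2/2$ fraction of arbitrarily distributed outliers.

**Theorem 1.2.** *In Setting 1.1, let $0<\varepsilon<1/2$, $\ell=\log(P\Theta/\varepsilon)$, and*
$$\mathsf V=\min\Big\{P^2+dPD\,\ell,\ \ PD\big(D\ell+\log\log\tfrac\Sigma\gamma\big)\Big\}.$$
*There is a training rule with the following property. If $p$ satisfies* **A**, *then from $m\ge C\mathsf V/\varepsilon^2$ i.i.d. samples it returns, with probability $0.99$, weights whose sampler has an output law $\widehat p$ with*
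$$\mathsf{TV}(p_\gamma,\widehat p)\le H(p_\gamma,\widehat p)\le C\varepsilon\sqrt{\log(1/\varepsilon)}.$$
*In particular, $O(P^2\ell/\varepsilon^2)$ samples suffice for all $\Sigma$ and all $\gamma$, including $\gamma=0$.*

At $\gamma=0$, a generated point lies exactly on the support of the data with probability $1-\widetilde O(\varepsilon^2)$. The rate $\varepsilon^{-2}$ is optimal up to logarithms, already for a biased coin.

The theorem is statistical. The training rule is a minimum-distance estimator built from pairwise comparisons of denoising losses. It is not the empirical risk minimizer studied in [GPPX24], and we do not claim that it is efficient.

That work also trains a separate network at each level. Proposition 4.1 shows that with separate networks, $\Omega(\log(1/\gamma))$ samples are necessary. Weight sharing thus decides whether precision costs data.

**Barrier for covering arguments.** The uniform law on $[0,1]$ has $\mathcal E_0\le\varepsilon^2/d$ for some finite network, once $\Sigma$ is large. One uses the identity at low noise, approximates the true denoiser on a compact range of levels, and clips the output to $[0,1]$. Shrinking the interval only rescales the biases. Products and rotations are also easy to represent.

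So one architecture satisfies **A** at $\gamma=0$ for every box in the unit ball, with any orientation and any side lengths, including zero. These boxes give uncountably many mutually singular distributions. No finite net of weights, such as the one used in [GPPX24], can approximate them all.

We replace the net by a notion of *visible* disagreement. Call a level $t$ *admissible* if $t=\gamma>0$, or if $\gamma=0$ and $0<t\le\Sigma/2$. Set
$$L=(2P\Theta)^D,\qquad M=\lceil dL/\varepsilon\rceil,\qquad R=M^8 .$$
The number $L$ bounds both the Lipschitz constant of $f_\theta$ and its number of affine pieces along any line. The sample complexity will depend on these numbers only logarithmically.

Given $\theta,\theta'$ and an admissible $t$, write $F=F_\theta$, $F'=F_{\theta'}$ and $\Delta=F'-F$. On $\sigma\ge t$, split $\Delta=K+G$, where
$$K=\Delta\cdot\mathbf 1\big\{\|F\|_\infty\le R,\ \|F'\|_\infty\le R,\ \|\Delta\|_\infty>1/R\big\}.$$
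We call $K$ the visible part. Both parts vanish for $\sigma>\Sigma$. With $z\sim\mathcal N(0,I_d)$, define
$$I_x[g]=\int_t^\Sigma\mathbb E_z\,g(x+\sigma z,\sigma,z)\,\frac{d\sigma}\sigma,\qquad V(x)=I_x\big[\|K\|^2\big],$$
$$A_\theta=\{x:\|f_\theta(x,0)-x\|\le12Mt\}.$$
Let $\operatorname{dis}(x)=\min(1,V(x))$ for $x\in A_\theta\cap A_{\theta'}$, and $\operatorname{dis}(x)=1$ otherwise.

The invisible part $G$ can add up over arbitrarily many scales. Our main lemma shows that it cannot separate two distributions for which the networks are accurate.

**Lemma 1.3 (Main Lemma).** *If $\mathcal E_t(q,\theta)\le\varepsilon^2$ and $\mathcal E_t(q',\theta')\le\varepsilon^2$, then*
$$H^2(q_t,q'_t)\lesssim\varepsilon^2+\mathbb E_q\operatorname{dis}+\mathbb E_{q'}\operatorname{dis}.$$

The visible part can be detected by tests of bounded complexity. For a class $\mathcal A$ of subsets of $\mathbb R^d$, let $\Pi_{\mathcal A}$ be its growth function. Define the pseudometric
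$$\mathsf d(\mu,\nu)=\sup_{A\in\mathcal A}\big|\sqrt{\mu(A)}-\sqrt{\nu(A)}\big|\ \le\ H(\mu,\nu).$$

**Lemma 1.4.** *There is a class $\mathcal A$, depending only on Setting 1.1 and $\varepsilon$, such that $\log\Pi_{\mathcal A}(2m)\lesssim\mathsf V+PD\log m$ and the following holds for every admissible $t$. If $\mathcal E_t(q,\theta)\le\varepsilon^2$, $\mathcal E_t(q',\theta')\le\varepsilon^2$ and $\mathsf d(q,q')\le4\varepsilon$, then*
$$\mathbb E_q\operatorname{dis}+\mathbb E_{q'}\operatorname{dis}\lesssim\varepsilon^2\log(1/\varepsilon).$$

Appendix C derives Theorem 1.2 from these two lemmas.

## 2 Related Work

The closest work is [GPPX24]. We take from it the question, the class of bounded-weight ReLU networks, and the idea of ignoring part of the score error. Kumar, Nagaraj and Sarkar [KNS25] give nearly dimension-free bounds for a time-conditioned class. Their bounds assume hypercontractivity and depend on the Lipschitz constant of the score, which diverges as $\gamma\to0$ for singular data. Gaur et al. [GTK+26] analyze SGD under a Polyak–Łojasiewicz condition, with a bound exponential in depth.

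Nonparametric results give total variation rates for smooth densities [OAS23] and Wasserstein rates for low-dimensional data [CBB26]. Both need a number of samples exponential in the relevant dimension. Discretizing the sampler is a separate question [CCL+23, BDDD24], and the known step counts still grow with $\log(1/\gamma)$.

Total variation bounds with no precision parameter are known for Gaussian mixtures [ABH+20] and one-layer ReLU generators [JKU+23]. We know of no earlier such bound for diffusion models.

Several of our tools are standard. The estimator is in the style of Yatracos [Yat85]. Lemma E.3 is the variational link between denoising loss and likelihood [SDME21]. The clipped comparison of losses follows $\rho$-estimation [BBS17]. Our counting uses methods from [GJ95, KM97, BHLM19]. The principle that a function of bounded variation is nearly constant at most scales is familiar from quantitative differentiation [Che12]. The new ingredients are Lemma 1.3, the coupling behind it, and the scale-free tests of Lemma 1.4.

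## 3 Proof Overview

### 3.1 Training

**Comparing two networks.** Let $\bar F=(F+F')/2$. Since $\langle\Delta,\bar F-z\rangle=\frac12\|F'-z\|^2-\frac12\|F-z\|^2$, the statistic
$$T(x)=I_x\big[\langle K,\bar F-z\rangle\big]$$
is half the visible difference between the two denoising losses on $x$. It is about $V/2$ under $q$ and about $-V/2$ under $q'$. Its level sets therefore separate $q$ from $q'$ unless $V$ is small.

**Removing the number of scales.** In the coordinates $(z,1/\sigma)$, both $F$ and $F'$ are piecewise affine. The range of levels splits into a bounded number of intervals on which this polyhedral structure is fixed. Once the Gaussian density is approximated by a step function, each interval contributes a rational function of the weights plus a rational multiple of one logarithm. This holds however long the interval is, and sign patterns of such expressions can be counted.

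The approximation is accurate only in a relative sense. That suffices for $K$, where the integrand is dominated by a multiple of $\|K\|^2$. It fails for $G$, which is why we need Lemma 1.3.

### 3.2 Rigidity

**Rays.** Along a ray $\sigma\mapsto(x+\sigma z,\sigma)$, a ReLU network has at most $L$ pieces. So the invisible loss difference $\langle G,\bar F-z\rangle$ has tiny variation along a typical ray, even over infinitely many scales.

**Making two rays meet.** Condition on an observation at a level somewhat above $\sigma$ that is plausible under both distributions. The invisible loss difference at level $\sigma$ has conditional mean about $+\frac12\|G\|^2$ under $q$, and about $-\frac12\|G\|^2$ under $q'$. We couple the two experiments so that their rays intersect exactly, at a still higher level. The gap between the two means is then bounded by the variation along the two rays, plus a negligible term at the intersection. Thus $\|G\|^2$ is bounded by a quantity that is summable over scales.

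## 4 Hardness of Learning Without Weight Sharing

If each level has its own weights, then each scale can hide a new bit of the distribution.

**Proposition 4.1.** *Fix $\varepsilon\in(0,1/2)$, and let constants depend on $\varepsilon$. For every large $k$, there are $\Sigma$, $\gamma$ with $\log(1/\gamma)\asymp2^k$, an architecture with $P,\Theta\le\operatorname{poly}(k)$, and a family of distributions $q$ on $\mathbb R^{k+1}$ such that:*

1. *each $q$ has score error at most $\varepsilon^2$ if the weights may depend on $\sigma$;*
2. *estimating $q_\gamma$ to total variation $0.01$ with probability $0.99$ requires $\Omega(\log(1/\gamma))$ samples.*

With shared weights, Theorem 1.2 would need only $\operatorname{poly}(\log\log(1/\gamma))$ samples at this network size.

## 5 Conclusion and Future Work

For a time-conditioned ReLU network, polynomially many samples determine the distribution at every scale. Early stopping is not a statistical necessity.

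Three questions remain. First, we do not know whether the $\gamma$-free bound can be made linear in $P$. Second, at $\gamma=0$ a ReLU network can only represent piecewise linear supports, and exactly curved supports would need richer gates and a new counting argument. Third, it would be valuable to obtain the same guarantee from a practical training objective.

## References

- [AB99] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations.* 1999.
- [ABH+20] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *JACM*, 2020.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: PS*, 2005.
- [BBS17] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.
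- [BDDD24] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly d-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.
- [BHLM19] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- [BMR20] A. Block, Y. Mroueh, A. Rakhlin. Generative modeling with denoising auto-encoders and Langevin sampling. 2020.
- [CBB26] S. Chakraborty, Q. Berthet, P. Bartlett. Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.
- [CCL+23] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- [Che12] J. Cheeger. Quantitative differentiation: a general formulation. *CPAM*, 2012.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
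- [GPPX24] S. Gupta, A. Parulekar, E. Price, Z. Xun. Improved sample complexity bounds for diffusion model training. *NeurIPS*, 2024. arXiv:2311.13745.
- [GTK+26] M. Gaur, P. Trivedi, S. Kunapuli, A. Bedi, V. Aggarwal. Improved sample complexity for diffusion model training without empirical risk minimizer access. *TMLR*, 2026.
- [GV04] A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. 2004.
- [JKU+23] A. Jalal, J. Kang, A. Uppal, K. Ramchandran, E. Price. Learning a 1-layer conditional generative model in total variation. *NeurIPS*, 2023.
- [KM97] M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS*, 1997.
- [KNS25] S. Kumar, D. Nagaraj, P. Sarkar. Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354.
- [OAS23] K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.
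- [SDME21] Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A. Detecting Visible Disagreement

In Appendices A–C we may assume $\varepsilon\le1/4$. Let $T^{\rm cut}$ be $T$ with the integrand restricted to the cube $\|z\|_\infty\le R^6$. Where $K\neq0$ we have $1/R\le\|K\|\le2\sqrt dR$ and $\|\bar F\|\le\sqrt dR$. Hence, on this cube,
$$|\langle K,\bar F-z\rangle|\le R^8\min(1,\|K\|^2).\tag{2}$$

### A.1 Truncating the Noise

A Gaussian tail bound would lose a fixed amount at every scale. We need an error proportional to $1+V$ instead.

**Lemma A.1.** *Let $\mu$ be any distribution, $\sigma\le\Sigma$, and $Y=X+\sigma Z$ with $X\sim\mu$. For every measurable $S\subseteq\{y:\|F(y,\sigma)\|_\infty\le R\}$,*
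$$\mathbb E\big[\|Z\|^2\mathbf 1_S(Y)\big]\le60dR^2\,\mathbb P(Y\in S)+15d\,\mathbb E\|F-F_\mu\|^2 .$$

*Proof.* Rescale so that $\sigma=1$. Then $F$ is $(L+1)$-Lipschitz. Let $g$ be the density of $Y$, let $e=F-F_\mu$, and let $h=1/R$. For a coordinate vector $v$,
$$g(y+hv)+g(y-hv)=g(y)\,e^{-h^2/2}\,\mathbb E[2\cosh(h\langle v,Z\rangle)\mid Y=y].$$
Since $2\cosh a\ge a^2$,
$$g(y)\,\mathbb E[\|Z\|^2\mid Y=y]\le2R^2\sum_vg(y+hv),\tag{3}$$
where the sum is over the $2d$ signed coordinate vectors.

For $y\in S$, we have $\|F\|_\infty\le2R$ on the segment from $y$ to $y+hv$. On this segment $|\partial_v\sqrt g|\le\sqrt g\,(R+\|e\|/2)$. Grönwall's inequality and Cauchy–Schwarz give
$$g(y+hv)\le15\Big(g(y)+\frac h4\int_0^h(g\|e\|^2)(y+rv)\,dr\Big).$$
Substitute this in (3) and integrate over $S$. ∎

**Lemma A.2.** *If $\mathcal E_t(q,\theta)\le1$, then $|T-T^{\rm cut}|\le\varepsilon^2(1+V)$ except on a set of $q$-measure $O(\varepsilon^2)$.*

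*Proof.* Let $w=1/(1+V)$, $\bar w=\mathbb E_qw$ and $\mu=wq/\bar w$. Then $\bar w\,\mathbb E_\mu V\le1$, and $\bar w\,\mathcal E_t(\mu,\theta)\le3$ by Lemma E.2. Outside the cube,
$$|\langle K,\bar F-z\rangle|\le4\sqrt d\,R^{-5}\|z\|^2\,\mathbf 1\{K\ne0\}.$$
Apply Lemma A.1 to $\mu$ at each level, with $S=\{K\ne0\}$, and use $\mathbf 1_S\le R^2\|K\|^2$. This gives
$$\mathbb E_q\frac{|T-T^{\rm cut}|}{1+V}\le4\sqrt dR^{-5}\big(60dR^4\,\bar w\,\mathbb E_\mu V+15d\,\bar w\,\mathcal E_t(\mu,\theta)\big)\lesssim\frac{d^{3/2}}R\le\varepsilon^4 .$$
Markov's inequality finishes the proof. ∎

### A.2 Counting the Tests

Let $c(\cdot)$ denote clipping to $[-2,2]$.

**Lemma A.3.** *For each $(\theta,\theta',t)$ with $t$ admissible, there is a function $\widetilde T$ with $|\widetilde T-T^{\rm cut}|\le\varepsilon^2(1+V)$ everywhere, such that the following holds. Put $\psi=c(\widetilde T/4)$. Let $\mathcal A$ consist of the sets $\{\psi>r\}$, $\{\psi<-r\}$ and $A_\theta^c$, over all $\theta,\theta',t$ and $r>0$. Then $\log\Pi_{\mathcal A}(2m)\lesssim\mathsf V+PD\log m$.*

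*Proof.* Fix $2m$ points $x$. By Lemma E.4(b), the sets $A_\theta^c$ cut out $(2mP)^{O(PD)}$ subsets of them. We give two constructions of $\widetilde T$, one for each term in $\mathsf V$, and use the better one.

**First construction.** Divide the cube into small cubes of side $R^{-16}$. On each, replace the Gaussian density by its value at the center. This changes the density by a factor within $1\pm2dR^{-10}$. By (2), it changes $T^{\rm cut}$ by at most $2dR^{-2}V\le\varepsilon^2V/2$.

*The arrangement.* Let $\vartheta=(\theta,\theta',1/t)\in\mathbb R^{2P+1}$ and $s=1/\sigma$. Let $U$ be the number of hidden units, so that $dU\le P$.

Fix an activation pattern. A pre-activation at $(x+\sigma z,\sigma)$ has the form $\langle a,x+\sigma z\rangle+a_0\sigma+b$. Multiplied by $s$, it is affine in $(z,s)$. The function $F=z+s(x-f_\theta)$ is also affine in $(z,s)$. All coefficients are polynomials in $\vartheta$ of degree at most $D$.

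Let $\mathcal H$ be the following list of affine functions of $(z,s)$:

- for every pair of activation patterns, the scaled pre-activations and the functions $F_i\pm R$, $F_i'\pm R$ and $\Delta_i\pm1/R$;
- the functions defining the walls of the small cubes;
- $s-1/\Sigma$ and $s-1/t$.

Then $|\mathcal H|\le4^UM^{O(1)}$. So $n:=|\mathcal H|^{d+1}$ satisfies
$$\log n\lesssim P+dD\ell .\tag{4}$$
The signs of the members of $\mathcal H$ determine the true activation patterns, layer by layer. They also determine the small cube and whether $K=\Delta$. On each cell of the arrangement, the weighted integrand is thus a fixed polynomial, of degree at most $2$ in $(z,s)$ and $2D$ in $\vartheta$.

*Slabs.* A *height* is the $s$-coordinate of a point that is the unique common zero of $d+1$ members of $\mathcal H$. The heights cut $[1/\Sigma,1/t]$ into at most $n$ open intervals, which we call slabs. Let $T_j$ be the contribution of slab $j$ to the modified integral. By (2), $\sum_j|T_j|\le2R^8V$. Set
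$$\eta=\frac1{nR^9},\qquad u=\max\big(1,\max_j|T_j|\big),\qquad k_j=\Big\lfloor\frac{T_j}{\eta u}\Big\rfloor,\qquad\widetilde T=\eta\Big\lfloor u\sum_jk_j\Big\rfloor .$$
Then $|\widetilde T-\sum_jT_j|\le2n\eta u\le4(1+V)/R\le\varepsilon^2(1+V)/2$. This gives the required accuracy.

To count the possible values of $\psi$, we partition the parameter space in three rounds. Each round treats all $2m$ points.

*Round 1.* Slice the arrangement at a fixed $s$ and restrict it to the cube. A vertex of the slice is the unique common zero of $d$ members, and it is affine in $s$. The value of any other member at this vertex is also affine in $s$. Unless that value is constant, it vanishes only at a height. So the sign vectors of the vertices are constant throughout a slab.

Partition the parameter space according to:

- which $d$-tuples define a vertex of a slice, and which $(d+1)$-tuples define a height;
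- the order of the heights;
- the sign of each member at each vertex, at the midpoint of each pair of heights.

By Cramer's rule, these are determined by the signs of $m\,n^{O(1)}$ polynomials in $\vartheta$ of degree $n^{O(1)}$.

The sign vectors of the vertices determine the labelled face lattice of each slice and the sign vector of each cell. Triangulate each cell by the pulling triangulation, which depends only on the face lattice and an ordering of the vertex labels. Its simplices inject into the flags of faces, so there are at most $2|\mathcal H|^{2d}\le2n^2$ per slab. The list of labelled simplices is now fixed on each part of the partition.

*Round 2.* The determinant of each simplex is nonzero throughout its slab, so it has constant sign there. Refine the partition by these signs, evaluated at the midpoints of the slabs. This again uses $m\,n^{O(1)}$ polynomials of degree $n^{O(1)}$.

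The integral of a quadratic over a simplex equals the volume times a polynomial in the vertices and the coefficients. So on each part, the integral over a slice is a polynomial in $s$ of degree at most $d+2$. Its coefficients are rational functions of $\vartheta$ of degree $n^{O(1)}$. Integrating against $ds/s$ over the slab $(s_j,s_{j+1})$ gives
$$T_j=\alpha_j(\vartheta)+\beta_j(\vartheta)\log\frac{s_{j+1}(\vartheta)}{s_j(\vartheta)},$$
where $\alpha_j,\beta_j,s_j,s_{j+1}$ are rational of degree $n^{O(1)}$.

*Round 3.* The value of $\psi(x)$ is determined by:

- which of $1$ and $\pm T_j$ equals $u$;
- the integers $k_j$, which satisfy $|k_j|\le1/\eta$;
- the comparisons of $u\sum_jk_j$ with the integers in $[-8/\eta,8/\eta]$.

These are $n^{O(1)}$ inequalities per point, each involving at most two of the $T_j$. After clearing denominators, they have the form in Lemma E.4(a).

By that lemma, each round multiplies the number of parts by at most $2^{O(P^2)}(mn)^{O(P)}$. On each final part, $\psi$ is fixed at all $2m$ points, and varying $r$ gives $O(m)$ subsets. By (4),
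$$\log\Pi_{\mathcal A}(2m)\lesssim P^2+dPD\ell+PD\log m.$$

**Second construction, for $t=\gamma>0$.** Let $\Lambda=\log(\Sigma/\gamma)$. Then $T^{\rm cut}(x)/\Lambda$ is the mean of a function bounded by $R^8$, over Gaussian $z$ and log-uniform $\sigma$.

View these as functions of $(z,\sigma)$ indexed by $(x,\theta,\theta')$. They have $O(P)$ real parameters and are computed with $O(P)$ arithmetic operations and comparisons. Their pseudo-dimension is therefore $O(P^2)$ [GJ95]. By uniform convergence, a single set of $n'=\operatorname{poly}(P,R,\Lambda)$ nodes $(z,\sigma)$ approximates all of the means within $\varepsilon^2/\Lambda$. Let $\widetilde T$ be $\Lambda$ times the average over these nodes.

The networks are now evaluated at $2mn'$ fixed inputs. Apply Lemma E.4(b), refining once for the conditions defining $K$ and once for the comparison with $r$. This yields
$$\log\Pi_{\mathcal A}(2m)\lesssim PD\log(mn'P)\lesssim PD(D\ell+\log\Lambda+\log m).\qquad∎$$

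### A.3 Proof of Lemma 1.4

Take $\mathcal A$ from Lemma A.3, and write $\delta=4\varepsilon$.

**The sets $A_\theta$.** Some $\sigma\in[t,2t]$ has $\mathbb E\|F-F_q\|^2\le2$. Also $\mathbb E\|F_q\|^2\le d$. For $Y=X+\sigma Z$,
$$\|f_\theta(X,0)-X\|\le\sigma\|F(Y,\sigma)\|+\sigma\|Z\|+L\sigma(\|Z\|+1).$$
The right side has $L^2$ norm at most $12tL\sqrt d$. Hence $q(A_\theta^c)\le\varepsilon^2$, and so $q'(A_\theta^c)\le(\varepsilon+\delta)^2$. The same argument applies to $A_{\theta'}$. It remains to bound the expectations of $\min(1,V)$.

**A large $V$ separates the means of $\psi$.** Define
$$J=I_x[\langle K,F_q-z\rangle],\qquad W=\frac J2+\frac V{16},\qquad\operatorname{Err}=I_x[\|F-F_q\|^2].$$
Then $\mathbb E_q\operatorname{Err}\le\varepsilon^2$. Lemma E.3, applied to $K/4$, gives $\mathbb E_qe^{-W}\le1$.

Since $\bar F=F+\Delta/2$ and $\langle K,\Delta\rangle=\|K\|^2$,
$$T=J+\tfrac12V+I_x[\langle K,F-F_q\rangle]\ \ge\ J+\tfrac38V-2\operatorname{Err}.$$
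By Lemmas A.2 and A.3, outside a set of $q$-measure $O(\varepsilon^2)$,
$$\frac{\widetilde T}4\ge\frac W2+\frac V{32}-\frac{\operatorname{Err}+\varepsilon^2}2 .$$

Let $\beta(u)=c(u)-c(u)^2/4=1-(1-c(u)/2)^2$. This function is bounded, nondecreasing and $2$-Lipschitz, and $\beta(u)\ge1-e^{-u}$. Also $e^{-W/2-V/32}\le\frac12e^{-W}+\frac12e^{-V/16}$. Therefore
$$\mathbb E_q[\psi-\psi^2/4]\ge\tfrac12\mathbb E_q[1-e^{-V/16}]-C\varepsilon^2 .$$
Exchanging the two networks negates $T$ and $T^{\rm cut}$ and preserves $V$. So the same bound holds under $q'$, with $-\psi$ in place of $\psi$. Adding the two bounds gives
$$\tfrac12(\mathbb E_q+\mathbb E_{q'})[1-e^{-V/16}]\le\mathbb E_q\psi-\mathbb E_{q'}\psi-\tfrac14(\mathbb E_q+\mathbb E_{q'})\psi^2+C\varepsilon^2 .\tag{5}$$

**Agreement on $\mathcal A$ keeps the means close.** Let $a=q(\psi>r)$ and $a'=q'(\psi>r)$. Then
$$|a-a'|\le\delta(\sqrt a+\sqrt{a'})\le\min\Big\{2\delta,\ \frac r2(a+a')+\frac{\delta^2}r\Big\}.$$
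Integrate over $r\in(0,2)$, using the first bound for $r<\delta$. Do the same for $\{\psi<-r\}$. We obtain
$$\mathbb E_q\psi-\mathbb E_{q'}\psi\le\tfrac14(\mathbb E_q+\mathbb E_{q'})\psi^2+2\delta^2\big(2+\log(2/\delta)\big).$$
Together with (5), this proves the lemma. ∎

## Appendix B. Rigidity of Accurate Score Networks

Write $\Phi(y,\sigma;z)=\langle G(y,\sigma),\bar F(y,\sigma)-z\rangle$.

**Lemma B.1 (Variation along rays).** *Let $x\in A_\theta\cap A_{\theta'}$. Let $g_z(\sigma)$ be either $\Phi(x+\sigma z,\sigma;z)$ or $\|G(x+\sigma z,\sigma)\|^2$. Then*
$$\mathbb E_z\int_t^\infty|g_z(\sigma)-g_z(\sigma/\varepsilon^2)|\,\frac{d\sigma}\sigma\lesssim\varepsilon^2 .$$

*Proof.* Let $\varrho=14M(1+\|z\|)$. For $t\le\sigma\le\Sigma$, the definition of $A_\theta$ gives
$$\|F(x+\sigma z,\sigma)\|\le\|z\|+12M+L(\|z\|+1)\le\varrho,$$
and likewise for $F'$. Hence
$$\|G\|\le\sqrt d/R+2\varrho\,\mathbf 1\{\varrho>R\}\le3\varrho^2/R,\qquad|g_z|\le2\varrho\|G\|\le6\varrho^3/R .$$

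The range $[t,\Sigma]$ splits into at most $2L$ intervals on which $F$ and $F'$ are affine in $1/\sigma$. The conditions defining $K$ split each interval into at most five. On each resulting piece $g_z$ is quadratic in $1/\sigma$, and above $\Sigma$ it is zero. So the total variation of $g_z$ on $[t,\infty)$ is $O(L\varrho^3/R)$.

By Fubini's theorem, the integral in the statement is at most $2\log(1/\varepsilon)$ times this variation. Its expectation is $O(L\log(1/\varepsilon)M^3d^{3/2}/M^8)=O(\varepsilon^2)$. ∎

**Lemma B.2 (Invisible disagreement is summable).** *Let $\mu,\mu'$ be supported on $A_\theta\cap A_{\theta'}$. Let $(Y_\sigma)$ be the forward process of $\mu$, and let $\omega_\sigma=\min(1,\mu'_\sigma/\mu_\sigma)$. Then*
$$\int_t^\infty\mathbb E\big[\omega_{\sigma/\varepsilon}(Y_{\sigma/\varepsilon})\,\|G(Y_\sigma,\sigma)\|^2\big]\frac{d\sigma}\sigma\lesssim\varepsilon^2+\mathcal E_t(\mu,\theta)+\mathcal E_t(\mu',\theta').$$

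*Proof.* Fix $\sigma\ge t$, and put $\sigma^+=\sigma/\varepsilon$ and $\rho=\sigma/\varepsilon^2$.

**The coupling.** Draw $Y^+$ from the sub-probability density $\min(\mu_{\sigma^+},\mu'_{\sigma^+})$. Given $Y^+$, draw three independent variables: $X$ and $X'$ from the level-$\sigma^+$ posteriors under $\mu$ and $\mu'$, and $\xi\sim\mathcal N(0,I_d)$. Set
$$\bar Y=Y^++\rho\sqrt{1-\varepsilon^2}\,\xi,\qquad\zeta=\frac{\bar Y-X}\rho,\qquad\zeta'=\frac{\bar Y-X'}\rho,$$
$$Y=X+\sigma\zeta,\qquad Y'=X'+\sigma\zeta' .$$
The ray from $X$ in direction $\zeta$ passes through $Y$ at level $\sigma$. The ray from $X'$ in direction $\zeta'$ passes through $Y'$ at that level. Both rays pass through $\bar Y$ at level $\rho$. Write $\mathbf E$ for integration against this joint sub-probability measure.

Suppose for a moment that $Y^+$ had law $\mu_{\sigma^+}$. Then $Y^+=X+\sigma^+Z^+$ with $X,Z^+,\xi$ independent, and $\zeta=\varepsilon Z^++\sqrt{1-\varepsilon^2}\,\xi$. So $(X,\zeta)\sim\mu\otimes\mathcal N(0,I_d)$. The Gaussian increment $Y^+-Y=\sigma^+Z^+-\sigma\zeta$ is uncorrelated with $\zeta$. Hence $(X,Y,Y^+)$ would be distributed as $(X,Y_\sigma,Y_{\sigma^+})$.

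Our measure is this law reweighted by $\omega_{\sigma^+}(Y^+)\le1$. This has three consequences:

1. The integrand in the lemma is $\mathbf E\|G(Y,\sigma)\|^2$.
2. The law of $(X,\zeta)$ is dominated by $\mu\otimes\mathcal N(0,I_d)$.
3. The conditional mean of $\zeta$ given $(Y,Y^+)$ is $F_\mu(Y,\sigma)$.

Items 2 and 3 also hold for the primed variables, with $\mu'$.

**The two means have opposite signs.** Let $e=(F-F_\mu)(Y,\sigma)$ and $e'=(F'-F_{\mu'})(Y',\sigma)$. By item 3 and $\langle G,\Delta\rangle=\|G\|^2$,
$$\mathbf E\,\Phi(Y,\sigma;\zeta)=\mathbf E\big[\tfrac12\|G(Y,\sigma)\|^2+\langle G(Y,\sigma),e\rangle\big]\ge\tfrac14\mathbf E\|G(Y,\sigma)\|^2-\mathbf E\|e\|^2,\tag{6}$$
$$\mathbf E\,\Phi(Y',\sigma;\zeta')=\mathbf E\big[-\tfrac12\|G(Y',\sigma)\|^2+\langle G(Y',\sigma),e'\rangle\big]\le\mathbf E\|e'\|^2.\tag{7}$$

**The two means are close.** Define three increments along the rays:
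$$a_1=|\Phi(Y,\sigma;\zeta)-\Phi(\bar Y,\rho;\zeta)|,\qquad a_2=|\Phi(Y',\sigma;\zeta')-\Phi(\bar Y,\rho;\zeta')|,$$
$$a_3=\big|\|G(Y,\sigma)\|^2-\|G(\bar Y,\rho)\|^2\big|.$$
Because the rays meet,
$$\Phi(Y,\sigma;\zeta)-\Phi(Y',\sigma;\zeta')\le a_1+a_2+\langle G(\bar Y,\rho),\zeta'-\zeta\rangle .\tag{8}$$
Given $Y^+$, the point $\bar Y$ is independent of $\zeta'-\zeta=(X-X')/\rho$. The latter has conditional mean $\varepsilon b$, where $b=(F_{\mu'}-F_\mu)(Y^+,\sigma^+)$. So
$$\mathbf E\langle G(\bar Y,\rho),\zeta'-\zeta\rangle\le\tfrac18\mathbf E\big[\|G(Y,\sigma)\|^2+a_3\big]+2\varepsilon^2\,\mathbf E\|b\|^2 .\tag{9}$$
Combining (6)–(9),
$$\tfrac18\mathbf E\|G(Y,\sigma)\|^2\le\mathbf E\big[\|e\|^2+\|e'\|^2+a_1+a_2+a_3+2\varepsilon^2\|b\|^2\big].$$

**Summing over scales.** Integrate against $d\sigma/\sigma$ over $[t,\infty)$. By item 2, the first two terms contribute at most the two score errors. By item 2 and Lemma B.1, the $a_i$ contribute $O(\varepsilon^2)$.

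For the last term, let $\nu=(\mu+\mu')/2$. At every level,
$$\min(\mu_\sigma,\mu'_\sigma)\|F_\mu-F_{\mu'}\|^2\le2\mu_\sigma\|F_\mu-F_\nu\|^2+2\mu'_\sigma\|F_{\mu'}-F_\nu\|^2 .$$
Lemma E.1(a) now gives $\int\mathbf E\|b\|^2\,d\sigma/\sigma\le4\log2$. ∎

**Proof of Lemma 1.3.** Let $\kappa=\varepsilon^2+\mathbb E_q\operatorname{dis}+\mathbb E_{q'}\operatorname{dis}$. We may assume $\kappa\le1/2$. Let $\mu,\mu'$ be $q,q'$ conditioned on $\{\operatorname{dis}<1\}$. This event has probability at least $1-\kappa$ under each, and it lies in $A_\theta\cap A_{\theta'}$. Using Lemma E.2 for the score errors, we see that each of
$$H^2(q,\mu),\quad H^2(q',\mu'),\quad\mathbb E_\mu V,\quad\mathcal E_t(\mu,\theta),\quad\mathcal E_t(\mu',\theta')$$
is $O(\kappa)$. So it suffices to prove $H^2(\mu_t,\mu'_t)\lesssim\kappa$.

Read the forward process of $\mu$ from $\sigma=\infty$ down to $t$. The likelihood ratio $N_\sigma=(\mu'_\sigma/\mu_\sigma)(Y_\sigma)$ is a continuous martingale. It starts at $1$, because $\mathsf{TV}(\mu_\sigma,\mu'_\sigma)\to0$ as $\sigma\to\infty$. By Itô's formula, its quadratic variation grows at rate $2N_\sigma^2\|F_{\mu'}-F_\mu\|^2$ with respect to $d\sigma/\sigma$.

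Let $\tau$ be the first level at which $N$ leaves $(1/2,2)$, and let $\tau=t$ if it never does. Decompose
$$F_{\mu'}-F_\mu=K+G+(F-F_\mu)-(F'-F_{\mu'}).$$
For $\sigma>\tau$, we have $\omega_{\sigma/\varepsilon}(Y_{\sigma/\varepsilon})\ge1/2$ and $\mu_\sigma(Y_\sigma)\le2\mu'_\sigma(Y_\sigma)$. The first fact lets us apply Lemma B.2 to $G$. The second lets us bound the last term by its error under $\mu'$. Therefore
$$\mathbb E(N_\tau-1)^2\lesssim\mathbb E_\mu V+\varepsilon^2+\mathcal E_t(\mu,\theta)+\mathcal E_t(\mu',\theta')\lesssim\kappa .$$
It follows that $\mathbb P(\tau>t)\le4\,\mathbb E(N_\tau-1)^2\lesssim\kappa$. Since $\mathbb EN_\tau=1$,
$$H^2(\mu_t,\mu'_t)=2-2\,\mathbb E\sqrt{N_t}\le\mathbb E(\sqrt{N_\tau}-1)^2+2\sqrt2\,\mathbb P(\tau>t)\lesssim\kappa .\qquad∎$$

## Appendix C. Sample Complexity of Training

**Proof of Theorem 1.2.** Let $\mathcal A$ be the class of Lemma 1.4, and let $p^{(m)}$ be the empirical distribution. The training rule chooses any pair $(q',\theta')$ with
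$$\mathcal E_\gamma(q',\theta')\le\varepsilon^2\qquad\text{and}\qquad\mathsf d(q',p^{(m)})\le2\varepsilon,$$
and returns $\theta'$. If there is no such pair, it returns arbitrary weights.

We have $\log(\mathsf V/\varepsilon^2)\lesssim\ell$ and $PD\ell\lesssim\mathsf V$. So for $m\ge C\mathsf V/\varepsilon^2$, Lemma E.5 gives $\mathsf d(p,p^{(m)})\le\varepsilon$ with probability $0.99$. Assume that this event holds. The pair $(q,\theta)$ from **A** is then feasible, and the chosen pair has $\mathsf d(q,q')\le4\varepsilon$.

Lemmas 1.4 and 1.3 give $H^2(q_t,q'_t)\lesssim\varepsilon^2\log(1/\varepsilon)$ for every admissible $t$. If $\gamma>0$, take $t=\gamma$. If $\gamma=0$, let $t\to0$ and use lower semicontinuity of the Hellinger distance under weak convergence. In both cases $H(q_\gamma,q'_\gamma)\lesssim\varepsilon\sqrt{\log(1/\varepsilon)}$.

Finally, $H(p_\gamma,q_\gamma)\le\varepsilon$ by data processing, and $H(q'_\gamma,\widehat p)\le\varepsilon$ by Lemma E.1(b). ∎

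## Appendix D. Proof of Proposition 4.1

Let $n=2^k$, and let $a$ be a large constant depending on $\varepsilon$. Set $\lambda_j=k^{-4}a^{-j}$, $\gamma=\lambda_n$ and $\Sigma=k$. For $b\in\{\pm1\}^n$, draw $J$ uniformly from $\{0,1\}^k$, identified with $\{0,\dots,n-1\}$. Draw a sign $S$ with mean $b_J/2$. Let $q$ be the law of $X=(J,S\lambda_J)$.

**Lower bound.** A sample of $q_\gamma$ determines $(J,S)$ with probability at least $0.999$. So an estimate of $q_\gamma$ gives an estimate of the law of $(J,S)$, with at most $0.001$ additional error.

Take $b$ uniformly at random. With at most $n/2$ samples, at least $n/2$ indices $j$ are unseen. Each contributes at least $1/(4n)$ to the expected total variation error. The total is at least $1/8$, which proves item 2.

**Networks.** We bound the squared error of the denoiser, integrated against $d\sigma/\sigma^3$. The range $\sigma>k$ contributes at most $\mathbb E\|X\|^2/(2k^2)=o(1)$.

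*Levels $1/k<\sigma\le k$.* In coordinate $i\le k$, approximate the logistic function $\mathbb E[J_i\mid Y_i]$ within $k^{-2}$, using $O(k^2)$ linear pieces. In the last coordinate, output $0$. By Pinsker's inequality, ignoring $Y_{k+1}$ costs at most $k\,I(J;Y_{k+1}\mid Y_1,\dots,Y_k)\le k\lambda_0^2/\sigma^2$ in squared error. All of these errors integrate to $o(1)$.

*Levels $\sigma\le1/k$.* For $i\le k$, output $\widehat J_i$, the clip of $2y_i-\frac12$ to $[0,1]$. Then $\widehat J=J$ except with probability $2ke^{-1/(32\sigma^2)}$. All outputs are bounded, so these failures contribute $o(1)$.

The network computes $\lambda_J$ from $\lambda=\lambda_0$ by the $k$ updates $\lambda\leftarrow\max(a^{-2^{i-1}}\lambda,\ \lambda-\widehat J_i)$. For the last coordinate, Jensen's inequality lets us compare the output with $\mathbb E[S\lambda_J\mid Y,J]$, or with $S\lambda_J$ itself.

By default, output $2y_{k+1}$ clipped to $[-\lambda_J,\lambda_J]$. For each $J$, this contributes $O(1/a)$ over $\sigma\ge\sqrt a\,\lambda_J$, and $O(e^{-a/8})$ over $\sigma\le\lambda_J/\sqrt a$.

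At each level, at most one index $j$ falls in neither range. For that index, approximate
$$\lambda_j\tanh\big(\lambda_jy_{k+1}/\sigma^2+\operatorname{artanh}(b_j/2)\big)$$
within $\lambda_j/a$, using $O(a)$ pieces of slope at most $a$. This contributes $O(1/a)$. The correction to the default output is switched on by clipping it to $\pm\max(0,1-\|\widehat J-j\|_1)$.

The total error is $O(1/a)+o(1)\le\varepsilon^2$. These networks have size and weights $\operatorname{poly}(k)$, and they fit in one fully connected architecture. ∎

## Appendix E. Utility Results

The first lemma records two standard consequences of Girsanov's theorem. Part (a) is the integrated de Bruijn identity. For (b), see [SDME21, CCL+23].

**Lemma E.1.** *(a) For $\mu,\nu$ with finite second moments, $\int_0^\infty\mathbb E_{\mu_\sigma}\|F_\mu-F_\nu\|^2\frac{d\sigma}\sigma\le\mathsf{KL}(\mu\|\nu)$.*

*(b) The output law $\widehat p$ of the sampler with weights $\theta$ satisfies $\mathsf{KL}(q_\gamma\|\widehat p)\le\mathcal E_\gamma(q,\theta)$.*

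A finite score error forces a finite second moment, because $F_\theta=y/\sigma$ above $\Sigma$. The part of the error above $\Sigma$ then equals $\mathsf{KL}(q_\Sigma\|\mathcal N(0,\Sigma^2I_d))$. For $\gamma=0$, the bound in (b) holds for the path laws on every $[t,\Sigma]$, and hence on $(0,\Sigma]$. The forward path converges to $X$, so data processing gives (b).

**Lemma E.2 (Reweighting).** *Let $0\le w\le1$, $\bar w=\mathbb E_qw>0$ and $\mu=wq/\bar w$. Then*
$$\mathcal E_t(\mu,\theta)\le2\log(1/\bar w)+2\,\mathcal E_t(q,\theta)/\bar w.$$

*Proof.* Write $F_\theta-F_\mu=(F_q-F_\mu)+(F_\theta-F_q)$. For the first term, use Lemma E.1(a) and $\mathsf{KL}(\mu\|q)\le\log(1/\bar w)$. For the second, use $\mu_\sigma\le q_\sigma/\bar w$. ∎

**Lemma E.3.** *For every bounded measurable vector field $K(y,\sigma)$,*
$$\mathbb E_{x\sim q}\exp\Big(-I_x\big[2\langle K,F_q-z\rangle+\|K\|^2\big]\Big)\le1 .$$

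*Proof.* Let $W$ be the Brownian motion in (1), run from level $\Sigma$ to level $t$. The variable
$$\exp\Big(-\int\sigma^{-1}\langle K,dW\rangle-\tfrac12\int\sigma^{-2}\|K\|^2\,dr\Big)$$
has mean $1$. Given $X$, the process $Y$ is a Brownian bridge, with drift $-Z_\sigma/\sigma$ where $Z_\sigma=(Y_\sigma-X)/\sigma$. So $dW-\sigma^{-1}(F_q-Z_\sigma)\,dr$ is conditionally a Brownian increment. Also $\sigma^{-2}dr=2\,|d\sigma|/\sigma$. The conditional mean of the exponent given $X=x$ is therefore the exponent in the statement. Apply Jensen's inequality. ∎

**Lemma E.4 (Sign patterns).**

*(a) Let $g_1,\dots,g_N$ be functions of $\vartheta\in\mathbb R^k$. Suppose each is a polynomial in $\vartheta$ and in at most four terms $\log b(\vartheta)^2$, where the $b$ are polynomials that may depend on the function. Suppose all degrees are at most $Q\ge2$. On the set where all the $b$ are nonzero, the vector $(\mathbf 1\{g_i\ge0\})_i$ takes at most $2^{O(k^2)}(NQ)^{O(k)}$ values.*

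*(b) For $N$ fixed inputs, the space of pairs $(\theta,\theta')$ splits into $(2NP)^{O(PD)}$ parts. On each part, all outputs of both networks are polynomials of degree at most $D$ in the weights. Refining by the signs of $N'$ polynomials of degree $O(D)$, in the weights and $O(1)$ further variables, multiplies the number of parts by $(2N'P)^{O(P)}$.*

*Proof.* Part (b) is the layer-by-layer application of Warren's bound in [BHLM19].

Part (a) is the argument of [KM97]. Choose one point for each pattern. Add a small positive constant to every $g_i$, and then replace each $b^2$ by $b^2+\iota$ for a sufficiently small $\iota>0$. The patterns at the chosen points are unchanged, and the functions are now smooth on $\mathbb R^k$.

Any $k$ of these functions share a Pfaffian chain of length at most $8k$ and degree $O(Q)$, formed by the terms $(b^2+\iota)^{-1}$ and $\log(b^2+\iota)$. By Khovanskii's bound [GV04, Section 3], an intersection of at most $k$ of their level sets has at most $B=2^{O(k^2)}(kQ)^{O(k)}$ connected components. By [AB99, Theorem 7.6], the number of patterns is at most $B\sum_{i\le k}\binom Ni$. ∎

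**Lemma E.5 (Relative deviations; from [BBL05, Theorem 5.1]).** *For any class $\mathcal A$ satisfying the usual measurability conditions, with probability at least $1-\delta$,*
$$\mathsf d(p,p^{(m)})\le2\sqrt{\frac{\log\big(8\,\Pi_{\mathcal A}(2m)/\delta\big)}m}.$$
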